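\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{T_{\mathrm{TV}}}

\title{Mixing times of the Metropolis algorithm for tame targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Discretize a density on the unit cube of fixed dimension with a mesh $1/N$ so fine that the density changes by a bounded factor over each step, and run the nearest-neighbor Metropolis chain in continuous time. Assume that the density belongs to a tame family: a finite sum of products of fixed real powers and exponentials of semialgebraic (or globally subanalytic) functions of the point and of some parameters. Polynomial potentials of bounded degree and mixtures of boundedly many Gaussians are examples. Let $\lambda$ be the spectral gap and $\alpha$ the log-Sobolev constant. We prove, uniformly in $N$ and the parameters, that the total variation mixing time is $O(1/\lambda+N/\sqrt\lambda)$, which is sharp, and that the uniform mixing time is $O(1/\alpha+N^2)$. Without exponential factors, these times have the exact orders $1/\lambda$ and $1/\alpha$. We also show that, from any starting point and however small $\lambda$ is, the time-averaged law approaches a mixture of boundedly many fixed distributions in time $O(N^2)$.
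\end{abstract}

\maketitle

\section{Introduction}

In \cite{SU}, Saloff-Coste and Uluatam continued the study of the Metropolis algorithm begun in \cite{What} by estimating the spectral gap $\lambda$ for several targets on a grid of side $N$ in fixed dimension. Their last section observes that the running time is really governed by the mixing time, and discusses it one example at a time. They find order $N$ for targets with exponential fall-off. They outline an argument giving order $1/\lambda$ for a straight valley. They expect order $1/\lambda$ for their asymmetric one-dimensional targets, both in total variation and in the uniform distance.

This paper relates mixing times to functional inequalities for all targets given by a formula of bounded complexity, in a sense defined below. The dimension is fixed and the grid is assumed to resolve the target. No convexity, unimodality or non-degeneracy is required. One inequality accounts for both of the behaviors seen in \cite{SU}. It confirms the expectation just mentioned in total variation. In the uniform distance that expectation is false, and the spectral gap has to be replaced by the log-Sobolev constant.

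Earlier results of this kind need more structure. Birth and death chains have explicit formulas \cite{Miclo,CS}. The method of Nash inequalities \cite{DSNash,SC} requires control of volume growth. Low temperature asymptotics, as in \cite{Lee}, concern one fixed potential. The closest antecedent of our method is Gromov's bound on the number of small eigenvalues of a semialgebraic set in terms of its degree \cite{Gromov}.

\subsection{Set-up}
Let $K=(0,1)^n$, and let $\|\cdot\|$ be the sup norm. \emph{Subanalytic} means globally subanalytic, that is, definable in $\R_{\mathrm{an}}$. Semialgebraic sets and functions are subanalytic, and they suffice for all our examples.

Let $\Omega$ be a subanalytic set of parameters, which need not be bounded. A family $(f_\omega)_{\omega\in\Omega}$ of functions on $K$ is \emph{tame} if $f_\omega(x)$ is a finite sum of terms
\begin{equation}\label{tame}
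\mathbf 1_D(\omega,x)\,g_1(\omega,x)^{\beta_1}\cdots g_r(\omega,x)^{\beta_r}\,e^{-V(\omega,x)}.
\end{equation}
Here $D\subset\Omega\times K$, $g_j:D\to(0,\infty)$ and $V:D\to\R$ are subanalytic, and the $\beta_j$ are fixed real numbers. The family has \emph{power type} if $V=0$ in every term. The following families are tame, and the last has power type:
\begin{itemize}
\item $e^{-V}$, where $V$ runs over all polynomials of degree at most $d$;
\item all mixtures of $d$ Gaussians, with arbitrary weights, means and covariances;
\item $(1+A\,\mathrm{dist}(x,L))^a$, where $a\in\R$ is fixed, $A\ge0$, and $L$ runs over the nonempty zero sets of polynomials of degree at most $d$.
\end{itemize}

Fix a tame family and $\kappa\ge1$. We say that an integer $N\ge2$ \emph{resolves} $f=f_\omega$ if $f>0$ on $K$ and
\begin{equation}\label{res}
f(x)\le\kappa f(y)\quad\text{whenever }x,y\in K,\ \|x-y\|\le 1/N.
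\end{equation}
Positive constants $c,C$, and those implied by $\asymp$, depend only on the family (hence on $n$) and on $\kappa$. They never depend on $\omega$ or $N$.

\subsection{The Metropolis chain}
On $B=\{1,\dots,N\}^n$, consider the probability measure $\pi=ZF$, where $F(x)=f((x-\frac12\mathbf 1)/N)$ and $\mathbf 1=(1,\dots,1)$. The Metropolis kernel is
$$M(x,y)=\frac1{2n}\min\{1,\pi(y)/\pi(x)\}$$
for neighbors $x,y\in B$, with the remaining mass on the diagonal. Put $H_t=e^{-t(I-M)}$. Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $I-M$, and $\lambda=\lambda_1$. Let $\alpha$ be the largest constant such that
$$\alpha\,\pi\big(u^2\log(u^2/\pi(u^2))\big)\le \E(u,u):=\pi\big(u(I-M)u\big)\quad\text{for all }u.$$
As in \cite{SU}, set
\begin{align*}
\TV&=\inf\Big\{t:\max_x\sum_y|H_t(x,y)-\pi(y)|\le 1/e\Big\},\\
T_\infty&=\inf\Big\{t:\max_{x,y}|H_t(x,y)/\pi(y)-1|\le1/e\Big\}.
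\end{align*}
With $\pi_*=\min\pi$, every reversible chain satisfies $2\alpha\le\lambda$ and
\begin{equation}\label{general}
\frac1\lambda\le\TV\le T_\infty\le\frac{1+\log(1/\pi_*)}\lambda,\qquad
\frac c\alpha\le T_\infty\le C\,\frac{1+\log_+\log(1/\pi_*)}\alpha;
\end{equation}
see \cite{DSLog,LP}. Condition \eqref{res} gives $\log(1/\pi_*)\le CN$.

\subsection{Results}
For tame targets the factors involving $\pi_*$ can be removed.

\begin{thm}\label{main}
Let $f$ belong to a tame family and let $N$ resolve $f$. Then
\begin{align}
\frac1\lambda\le\TV&\le C\Big(\frac1\lambda+\frac N{\sqrt\lambda}\Big),\label{mainTV}\\
\frac c\alpha\le T_\infty&\le C\Big(\frac1\alpha+N^2\Big).\label{mainU}
\end{align}
If the family has power type, then $\lambda\le C/N^2$, and therefore
$$\TV\asymp1/\lambda,\qquad T_\infty\asymp1/\alpha.$$
\end{thm}

For instance, \eqref{mainTV} and \eqref{mainU} hold with $C=C(n,d)$ for $f=e^{-V}$, where $V$ is any polynomial of degree at most $d$ with $|\nabla V|\le N$ on $K$. Section \ref{examples} shows that the term $N/\sqrt\lambda$ is attained for every order of $\lambda$ between $N^{-2}$ and $1$. It also shows that, under \eqref{res} alone, \eqref{mainTV} can fail by a factor $N/\log N$.

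The second theorem describes the chain before it mixes. Put $\overline H_t=\frac1t\int_0^tH_s\,ds$.

\begin{thm}\label{local}
For each tame family there is an integer $k$ such that the following holds whenever $N$ resolves $f$.
\begin{enumerate}
\item[(a)] $\lambda_j\ge c\,j^{2/n}/N^2$ for $k\le j<N^n$.
\item[(b)] There is a partition of $B$ into at most $k$ sets $P_l$ such that, for all $x\in B$ and $t>0$,
$$\sum_{y\in B}\Big|\overline H_t(x,y)-\sum_l\overline H_t(x,P_l)\,\pi(y\mid P_l)\Big|\le\frac{CN}{\sqrt t}.$$
\end{enumerate}
\end{thm}

Part (a) is an analogue of Gromov's theorem which allows exponential weights. Koehler, Lee and Vuong \cite{KLV} use a gap after $k$ eigenvalues to treat chains started from samples of the target. Part (b) concerns an arbitrary starting point.

Section \ref{pieces} shows that a tame target is comparable to a sum of boundedly many pieces satisfying a Poincar\'e inequality, with masses that depend tamely on the parameters. Section \ref{profile} applies this in every subcube. The outcome is that the sets which are slow to leave can have only few different orders of mass. Section \ref{mixing} deduces the mixing estimates.

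\section{Cutting a tame target into finitely many pieces}\label{pieces}

\subsection{Tools from tame geometry}
\emph{Definable} means definable in $\R_{\mathrm{an},\exp}$. Anything described by a first-order formula involving subanalytic functions, $\exp$ and $\log$ is definable. This structure is o-minimal \cite{DMM}, and we use two consequences \cite[Chapters 3 and 6]{vdD}.
\begin{enumerate}
\item[(O1)] From a definable family of nonempty sets one can choose points definably.
\item[(O2)] In a definable family of maps from subsets of $\R$ to $\R^n$, the domain of each map is a union of boundedly many points and intervals on which every coordinate of the map is monotone.
\end{enumerate}

We also need the preparation theorem of Lion and Rolin \cite{LR}. The statement below is a weakened form of \cite[Proposition 2.7, with Definitions 2.2--2.6]{CM}. Differentials are taken at fixed $\omega$, and inequalities between differentials are meant after evaluation on an arbitrary vector.

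\begin{prop}\label{prep}
Let $E$ be a subanalytic set with coordinates $(\omega,x_0,\dots,x_n)$, and $\mathcal F$ a finite set of positive subanalytic functions on $E$. Apart from a set whose fibers over $\omega$ are Lebesgue null, $E$ is a finite disjoint union of subanalytic \emph{cells} of the following kind.

There are analytic subanalytic functions $\theta_i(\omega,x_{<i})$, with $|\theta_i|\le C|x_i|$ on the cell, and signs $\epsilon_i,\eta_i\in\{\pm1\}$, such that in the coordinates $y_i=\epsilon_i(x_i-\theta_i)^{\eta_i}$ each nonempty fiber of the cell is given by
$$a_i(\omega,y_{<i})<y_i<b_i(\omega,y_{<i}),\qquad 0\le a_i<b_i\le 1,\quad 0\le i\le n.$$
A \emph{monomial} is a function $c(\omega)y^\gamma$ with $c>0$ subanalytic and $\gamma\in\mathbb Q^{n+1}$. There are finitely many monomials $\varphi_j$, bounded on the cell, such that each member of $\mathcal F$, each $b_i-a_i$, and each $a_i$ which is not identically zero, is \emph{prepared}. This means that it is a monomial times a $C^1$ function $u$ with
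$$u\asymp1,\qquad |du|\le C\sum_j|d\varphi_j|.$$
For $a_i$ and $b_i-a_i$, only the variables $y_{<i}$, and the $\varphi_j$ in those variables, occur. All constants are uniform in $\omega$.
\end{prop}

\subsection{A Poincar\'e inequality in logarithmic coordinates}
In dimension one, a unimodal target has spectral gap at least of order $N^{-2}$ \cite[Proposition 6.3]{What}. The next lemma reduces a multidimensional inequality to the continuous version of this fact. It uses the localization lemma \cite[Lemma 2.5]{LS}: if two integrable lower semicontinuous functions on $\R^n$ have positive integrals, then both have positive integrals along some segment, possibly degenerate, against the $(n-1)$st power of a nonnegative affine weight.

\begin{lem}\label{needle}
Let $\Pi\subset\R^n$ be open and convex, and let $\rho>0$ be log-concave and integrable on $\Pi$. Let $\ell_1,\dots,\ell_q$ be affine functions which are nonpositive on $\Pi$. Suppose that $U$ is $C^1$, that $G\ge0$ is continuous, that both are bounded, and that $|dU|\le G\sum_j|de^{\ell_j}|$ on $\Pi$. Then
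$$\min_{b\in\R}\int_\Pi(U-b)^2\rho\le6q^2\int_\Pi G^2\rho.$$
\end{lem}

\begin{proof}
Let $b$ be a median of $U$, let $b'>b$, and set $W=(U-b')_+$. It is enough to show that $\int W^2\rho\le3q^2\int G^2\rho$, since we can let $b'\downarrow b$ and treat $-U$ in the same way.

Suppose this fails. Then $W^2-3q^2G^2$ and $\mathbf 1_{\{U<b'\}}-\frac13$ have positive integrals against $\rho$. This persists if $\rho$ is multiplied by a suitable continuous cutoff which has compact convex support in $\Pi$ and is concave on its support. By localization, both functions have positive integrals along a segment in $\Pi$ against a log-concave weight $\rho_0$.

Parametrize the segment affinely by $r$ and put $\sigma(r)=\sum_j|\frac d{dr}e^{\ell_j}|$. If $\sigma\equiv0$, then $U$ is a constant smaller than $b'$, so $W=0$, a contradiction. Otherwise $\sigma$ is a sum of exponentials, so it is positive and log-convex. Also $\int\sigma\,dr\le q$, because each $e^{\ell_j}$ is monotone with values in $[0,1]$.

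Use $y=\int\sigma\,dr$ as a new variable. Then $|dW/dy|\le G$, and the weight becomes $\rho_0/\sigma$. This is log-concave in $r$, hence unimodal in $y$. Normalize it to a probability density $p(y)$ with distribution function $P$. Unimodality gives $\min\{P,1-P\}\le qp$. By the Cauchy--Schwarz inequality,
$$\operatorname{Var}_p(W)\le q\int W'(y)^2P(y)(1-P(y))\,dy\le q^2\int G^2p.$$
As $W$ vanishes with probability at least $1/3$, we get $\int W^2p\le3\operatorname{Var}_p(W)\le3q^2\int G^2p$. This contradicts the choice of the segment.
\end{proof}

\subsection{The decomposition}

\begin{prop}\label{dec}
For each tame family there are definable functions $\Psi_1,\dots,\Psi_k:\Omega\to[0,\infty)$ with the following property. Whenever $f=f_\omega$ is integrable, there are measures $\mu_1,\dots,\mu_k$ on $K$, possibly zero, such that
\begin{enumerate}
\item[(i)] $cf\,dx\le\sum_l\mu_l\le f\,dx$;
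\item[(ii)] $\min_b\int(u-b)^2d\mu_l\le C\int_K|\nabla u|^2f\,dx$ for every $u\in C^1(\R^n)$;
\item[(iii)] $\mu_l(K)\asymp\Psi_l(\omega)$.
\end{enumerate}
\end{prop}

\begin{proof}
The assertion passes to finite sums. We may thus assume that $f=\mathbf 1_Dge^{-V}$ is a single term \eqref{tame}, with $g=\prod g_j^{\beta_j}$.

\emph{Step 1: coordinates.}
Let $E=\{(\omega,h,x):(\omega,x)\in D,\ h>V(\omega,x)\}$, so that
$$f(x)=\int\mathbf 1_E(\omega,h,x)\,g(x)e^{-h}\,dh.$$
Apply Proposition \ref{prep} with $x_0=h$ and $\mathcal F=\{g_1,\dots,g_r,x_1,\dots,x_n\}$. Fix a cell and $\omega$. The variable $h$ ranges over an open interval $I$ which does not contain $\theta_0=\theta_0(\omega)$. For $h\in I$ and $s\in(-\infty,0)^n$, define successively
\begin{equation}\label{coord}
y_i=a_i+(b_i-a_i)e^{s_i},\qquad1\le i\le n,
\end{equation}
and call $\Phi(h,s)$ the corresponding point $x\in K$. The map $\Phi(h,\cdot)$ is a triangular diffeomorphism onto the slice of the cell at height $h$. It pulls $g\,dx$ back to $\rho(h,s)\,ds$, where
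$$\rho=g\prod_{i=1}^ny_i^{\eta_i-1}(b_i-a_i)e^{s_i}.$$

\emph{Step 2: the variable $h$.}
If $\psi$ is a prepared function of $y_{<i}$, then $|\partial_h\log\psi|\le C\max_{j<i}|\partial_h\log y_j|$, because the $\varphi_j$ are bounded. We have $|\partial_h\log y_0|=|h-\theta_0|^{-1}$. Induction in \eqref{coord} gives $|\partial_h\log y_i|\le C|h-\theta_0|^{-1}$ for every $i$. The $g_j$ and $x_i$ are prepared and $0<x_i<1$, so
$$|\partial_h\log\rho|+|\partial_h\Phi|\le C_0/|h-\theta_0|.$$

Let $J$ be the interval $\{h\in I:|h-\theta_0|>2C_0\}$ if its length exceeds $1$, and let $J=\emptyset$ otherwise. Then $I\setminus J$ has measure at most $2C_0+1$. Assume $J\ne\emptyset$ and put $\tilde\rho=e^{-h}\rho$. On $J$,
$$-\tfrac32\le\partial_h\log\tilde\rho\le-\tfrac12,\qquad|\partial_h\Phi|\le\tfrac12.$$
Since $f$ is integrable, $J$ is bounded below. Put $h_*=1+\inf J$, a point of $J$. For every $s$ and every $U\in C^1(J)$,
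\begin{equation}\label{hardy}
\int_J\tilde\rho\,dh\asymp\tilde\rho(h_*,s),\qquad
\int_J(U(h)-U(h_*))^2\tilde\rho\,dh\le C\int_JU'(h)^2\tilde\rho\,dh.
\end{equation}
The first estimate is clear. So is the part $h<h_*$ of the second, where $\tilde\rho$ varies by a bounded factor. For $h>h_*$, use
$$(U(h)-U(h_*))^2\le4\int_{h_*}^hU'(r)^2e^{(h-r)/4}\,dr$$
and $\tilde\rho(h,s)\le e^{-(h-r)/2}\tilde\rho(r,s)$, and integrate in $h$ first.

\emph{Step 3: the slice $h=h_*$.}
We construct open polyhedra in the $s$-orthant, each with a finite list of affine functions $\ell_j$ which are nonpositive on it. Call a function on such a polyhedron \emph{simple} if it equals $e^\ell u$, with $\ell$ affine, $u\asymp1$ and $|du|\le C\sum_j|de^{\ell_j}|$.

Products and real powers of simple functions are simple. A bounded simple function $\psi=e^\ell u$ satisfies $|d\psi|\le C\sum_j|de^{\ell_j}|$ once $\ell-C$ has been added to the list. Apply this to the $\varphi_j$. It follows that if $y_1,\dots,y_{i-1}$ are simple, then so is every prepared function of $y_{<i}$, after enlarging the list. Here $y_0$ is a constant.

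In that case the nonzero summands in \eqref{coord} are simple. If there are two, write them as $e^\ell u$ and $e^{\ell'}u'$. Only $\ell'$ involves $s_i$, so $\{\ell=\ell'\}$ is a hyperplane. Cut the polyhedron along it. On the side $\ell'<\ell$, add $\ell'-\ell$ to the list. Then
$$y_i=e^\ell(u+e^{\ell'-\ell}u')$$
is simple. The other side is symmetric.

After $n$ steps the orthant is divided, up to a null set, into at most $2^n$ open convex polyhedra $\Pi$. On each of them $\rho$ is simple, and the $x_i$ are simple and bounded. Thus
\begin{equation}\label{slice}
\rho(h_*,\cdot)\asymp e^\ell,\qquad|d\Phi(h_*,\cdot)|\le C\sum_{j=1}^q|de^{\ell_j}|,
\end{equation}
with $\ell$ affine and $q\le C$. The linear parts of all the affine functions constructed do not depend on $\omega$. Their constant terms are definable in $\omega$, because $h_*$ is subanalytic in $\omega$.

\emph{Step 4: the pieces.}
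For each cell and each of its polyhedra $\Pi$, let $\mu_l$ be the image under $\Phi$ of $\tilde\rho\,dh\,ds$ on $J\times\Pi$. For almost every $x$ with $(\omega,x)\in D$, the density of $\sum_l\mu_l$ is $g(x)\int e^{-h}dh$, where the integral is over $(V(x),\infty)$ less a set of measure at most $C$. This proves (i).

Write $u_*=u\circ\Phi(h_*,\cdot)$. By \eqref{hardy},
$$\int(u-b)^2d\mu_l\le C\int|\nabla u|^2d\mu_l+C\int_\Pi(u_*-b)^2\tilde\rho(h_*,s)\,ds.$$
By \eqref{slice} and Lemma \ref{needle}, for a suitable $b$ the last integral is at most
$$C\int_{\Phi(h_*,\Pi)}|\nabla u|^2ge^{-h_*}\,dx.$$
On this slice $V<h_*$, so $ge^{-h_*}\le f$. This proves (ii).

Finally, $\mu_l(K)\asymp e^{-h_*}\int_\Pi e^\ell$, and
\begin{equation}\label{simplex}
\int_\Pi e^\ell\asymp\sup\big\{\mathrm{vol}(\Delta)\min_\Delta e^\ell:\ \Delta\subset\Pi\text{ a simplex}\big\}.
\end{equation}
The lower bound is obvious. For the upper bound, note that $\ell$ is bounded above on $\Pi$ by integrability, and let $\Pi_r=\{s\in\Pi:\ell(s)>\sup_\Pi\ell-r\}$. Convexity gives $\mathrm{vol}(\Pi_r)\le r^n\mathrm{vol}(\Pi_1)$ for $r\ge1$, and the convex set $\Pi_1$ contains a simplex of volume at least $c\,\mathrm{vol}(\Pi_1)$. This proves \eqref{simplex}. Its right side is definable in $\omega$. Let $\Psi_l$ be $e^{-h_*}$ times that side when this is defined and finite, and $0$ otherwise. This proves (iii).
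\end{proof}

\section{A profile estimate}\label{profile}

From now on $N$ resolves $f$.

\subsection{Dirichlet form notation}
For an edge $e=\{x,y\}$ of $B$, oriented arbitrarily, put $du(e)=u(y)-u(x)$ and $Q(e)=\pi(x)M(x,y)$. Then
$$\E(u,v)=\sum_edu(e)dv(e)Q(e)=\pi\big(v(I-M)u\big),\qquad\sum_{e\ni x}Q(e)\le\pi(x).$$
By \eqref{res}, $Q(e)\asymp\pi(x)$ for $x\in e$. Write $\E(v;\zeta,r)$ for the part of the sum $\E(v,v)$ coming from edges with both ends within distance $r$ of $\zeta$.

The formula for $F$ makes sense on $K_N=(\frac12,N+\frac12)^n$. Let $\mu=ZF\,d\xi$ on $K_N$. The unit cube centered at $x\in B$ has $\mu$-measure comparable to $\pi(x)$. For $v:B\to\R$, let $\bar v$ be equal to $v(x)$ on that cube. Put
$$K(\zeta,m)=\{\xi\in K_N:\|\xi-\zeta\|<m\}.$$

\subsection{Pieces at every scale}

\begin{lem}\label{scales}
There are definable functions $\Psi_l(\omega,N,\zeta,m)$, $1\le l\le k$, depending only on the family, with the following property. For $\zeta\in K_N$ and real $m\ge1$, there are measures $\mu_l^{\zeta,m}$ on $K(\zeta,m)$, of total mass $\asymp Z\Psi_l$, such that $c\mu\le\sum_l\mu_l^{\zeta,m}\le\mu$ on $K(\zeta,m)$ and
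\begin{equation}\label{poinc}
\min_b\int(\bar v-b)^2d\mu_l^{\zeta,m}\le Cm^2\E(v;\zeta,m+2)\quad\text{for all }v:B\to\R.
\end{equation}
\end{lem}

\begin{proof}
Extend $F$ by zero outside $K_N$. The functions $x\mapsto F(\zeta+2m(x-\frac12\mathbf 1))$ on $K$ form a tame family with real parameters $(\omega,N,\zeta,m)$. Apply Proposition \ref{dec} and rescale. This gives the measures and their masses, together with
\begin{equation}\label{smooth}
\min_b\int(u-b)^2d\mu_l^{\zeta,m}\le Cm^2\int_{K(\zeta,m)}|\nabla u|^2d\mu,\qquad u\in C^1(\R^n).
\end{equation}

Extend $v$ to $\mathbb Z^n$ by its value at the nearest point of $B$. Take $u=\sum_xv(x)\chi(\cdot-x)$, where $\chi$ is smooth and supported in $(-1,1)^n$, with integer translates summing to $1$. On the unit cube centered at $x\in B$,
$$|u-\bar v|^2+|\nabla u|^2\le C\max_{y\in B,\,\|y-x\|\le1}|v(y)-v(x)|^2\le C\,\frac{\E(v;x,1)}{\pi(x)}.$$
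Integrating over the unit cubes which meet $K(\zeta,m)$ and using \eqref{smooth} gives \eqref{poinc}.
\end{proof}

\begin{proof}[Proof of Theorem {\em\ref{local}(a)}]
Let $J=\lfloor(j/k)^{1/n}\rfloor$ and $m=N/J\ge1$. Divide $K_N$ into $J^n$ equal cubes and let $\zeta$ run over their centers. Each edge occurs in boundedly many of the sums $\E(v;\zeta,m+2)$. If $\bar v$ has integral zero against each of the $kJ^n\le j$ measures $\mu_l^{\zeta,m}$, then \eqref{poinc} gives $\pi(v^2)\le Cm^2\E(v,v)$. The min-max principle yields $\lambda_j\ge c/m^2$.
\end{proof}

\subsection{The profile}
Fix $R\ge1$. For $z\in B$, let $w_z(x)=e^{-\|x-z\|/R}$, and let $w_z(e)$ be the smaller of the values of $w_z$ at the ends of $e$. Put
$$\pi_z(S)=\sum_{x\in S}w_z(x)\pi(x),\qquad\hat\pi(S)=\max_{z\in B}\pi_z(S),\qquad\E_z(v)=\sum_ew_z(e)dv(e)^2Q(e).$$
For an integer $i\ge0$, let $\Theta_R(i)\in[0,\infty]$ be the supremum of $2^{-i}/\E_z(v)$ over all $z\in B$ and $v:B\to[0,1]$ such that
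\begin{equation}\label{adm}
\pi_z(v=1)\ge2^{-i}/6,\qquad\hat\pi(v>0)\le2^{-i}.
\end{equation}
The supremum of the empty set is $0$. In particular $\Theta_R(i)=0$ when $2^{-i}<\pi_*$, hence when $i>CN$.

One can think of $\Theta_R(i)$ as the longest time needed to leave a set of mass about $2^{-i}$. Summing such times over scales of mass is an idea of Lov\'asz and Kannan \cite{LK}. As in Fountoulakis and Reed \cite{FR}, we exclude sets of much smaller mass, so $\Theta_R$ need not be monotone. The next proposition is the main estimate of the paper. Its second step is in the spirit of Yomdin's quantitative Sard theorem \cite{Yomdin}.

\begin{prop}\label{key}
There are constants $C_*,C\ge1$ such that, for every $R\ge1$, there is a set $X\subset\R$ of at most $C$ points with the following property. If $1\le m\le R$ and $\Theta_R(i)>C_*m^2$, then
\begin{equation}\label{near}
\mathrm{dist}(i,X)\le C(1+N/m)(1+\log(R/m)).
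\end{equation}
Consequently,
\begin{equation}\label{sum}
\sum_{i\ge0}\min\{\Theta_R(i),R^2\}\le C(R^2+NR).
\end{equation}
\end{prop}

\begin{proof}
Put
$$\psi_l(\zeta,m)=-\log_2\big(Z\Psi_l(\omega,N,\zeta,2m)\big),\qquad L(m)=C_1(1+\log(R/m)),$$
where $\psi_l=\infty$ if $\Psi_l=0$, and $C_1$ is chosen below. Call $\zeta_0\in K_N$ an \emph{$m$-witness} for $\sigma\in\R$ if, for every $\zeta\in K_N$ with $\|\zeta-\zeta_0\|\le m$, there is an $l$ such that
$$|\psi_l(\zeta,m)-\sigma|\le L(m).$$
Let $\Sigma_m$ be the set of $\sigma$ which have an $m$-witness. These notions are definable, with $\omega,N,Z,R,m$ regarded as free real parameters.

\emph{Step 1: if $1\le m\le R$ and $\Theta_R(i)>C_*m^2$, then $i\in\Sigma_m$.}
Put $p=2^{-i}$. Choose $z,v$ satisfying \eqref{adm} with $\E_z(v)\le p/(C_*m^2)$. Divide $B$ into blocks $S$ by a grid of side $\lfloor m\rfloor$, pick $z_S\in S$, and set
$$p_S=\pi(S\cap\{v=1\}),\qquad\E_S=\E(v;z_S,5m).$$
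Since $m\le R$, the weight $w_z$ varies by a bounded factor within distance $5m$ of $z_S$, and $\sum_Sw_z(z_S)\le C(R/m)^n$. Each edge occurs in boundedly many $\E_S$. Hence
$$\sum_Sw_z(z_S)p_S\ge cp,\qquad\sum_Sw_z(z_S)\big(p(m/R)^n+C_*m^2\E_S\big)\le Cp,$$
with constants independent of $C_*$. Some block therefore satisfies
\begin{equation}\label{block}
p_S\ge c\big(p(m/R)^n+C_*m^2\E_S\big).
\end{equation}

We show that $z_S$ is a witness for $i$. Let $\|\zeta-z_S\|\le m$. The set $K(\zeta,2m)$ contains the unit cubes centered in $S$. So one of the measures $\nu=\mu_l^{\zeta,2m}$ has $\nu(\bar v=1)\ge cp_S$. On the other hand,
$$\nu(\bar v>0)\le C_2\,\pi_{z_S}(v>0)\le C_2p.$$
Suppose the total mass of $\nu$ exceeds $2C_2p$. Then $\nu(\bar v=0)\ge\nu(\bar v=1)$, and \eqref{poinc} and \eqref{block} give
$$cp_S\le\tfrac12\nu(\bar v=1)\le\min_b\int(\bar v-b)^2d\nu\le Cm^2\E_S\le Cp_S/C_*.$$
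As $p_S>0$, this is impossible once $C_*$ is large enough. Fix such a $C_*$. The total mass of $\nu$ then lies between $cp(m/R)^n$ and $2C_2p$. For a suitable $C_1$, this gives $|\psi_l(\zeta,m)-i|\le L(m)$.

\emph{Step 2: the Lebesgue measure of $\Sigma_m$ is at most $C(1+N/m)L(m)$.}
By (O1), choose a witness $\zeta_0(\sigma)$ definably for $\sigma\in\Sigma_m$. By (O2), $\Sigma_m$ splits into boundedly many parts on which each coordinate of $\zeta_0$ is monotone. Tile $\R^n$ by half-open cubes of side $m$. A curve in $K_N$ with monotone coordinates meets at most $C(1+N/m)$ tiles, so the same is true of the whole range of $\zeta_0$.

In each of these tiles fix a point $\zeta\in K_N$. If $\zeta_0(\sigma)$ lies in the tile, then $\sigma$ is within $L(m)$ of one of the $k$ numbers $\psi_l(\zeta,m)$. Thus $\Sigma_m$ is covered by $C(1+N/m)$ intervals of length $2L(m)$.

\emph{Step 3: the set $X$.}
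For $\sigma\in\Sigma_1$, define
$$m^*(\sigma)=\sup\{m\in[1,R]:\sigma\in\Sigma_{m'}\text{ for all }m'\in[1,m]\}.$$
By (O2), $\Sigma_1$ is a union of boundedly many points and intervals on which $m^*$ is monotone. The intervals are bounded, by Step 2. Let $X$ consist of these points and of the endpoints of these intervals.

Suppose $\Theta_R(i)>C_*m^2$. Step 1 gives $m^*(i)\ge m$. By monotonicity, $m^*\ge m$ on the open interval between $i$ and some point of $X$. That interval is contained in $\Sigma_{m'}$ for $m'=\max\{1,m/2\}$. Step 2 now gives \eqref{near}.

It remains to sum. The indices with $\Theta_R(i)\le C_*$ contribute at most $CN$ to \eqref{sum}. For each other index, take the largest $m\in\{1,2,4,\dots\}$ with $m\le R$ and $\Theta_R(i)>C_*m^2$. Then $\min\{\Theta_R(i),R^2\}\le4C_*m^2$. By \eqref{near}, these indices contribute at most
$$C\sum_{m=2^j\le R}(m^2+Nm)(1+\log(R/m))\le C(R^2+NR).$$
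\end{proof}

\section{Upper-bounds for the mixing times}\label{mixing}

Each argument below cuts a function into layers. Let $u\ge0$ on $B$, and let $\nu$ be either $\pi$ or $\hat\pi$. For $i\ge0$, put
$$s_i=\min\{s\ge0:\nu(u>s)\le2^{-i}\},\qquad\delta_i=s_{i+1}-s_i.$$
Then $s_0=0$, and $s_i=\max u$ for large $i$. We ignore indices with $\delta_i=0$. For the others, put $v_i=\min\{1,(u-s_i)_+/\delta_i\}$. We have
$$u=\sum_i\delta_iv_i,\qquad\nu(v_i>0)\le2^{-i},\qquad\nu(v_i=1)\ge2^{-i-1},$$
and on each edge all the $dv_i$ have the same sign. When $R=N$, we have $1/e\le w_z\le1$. Writing $\Theta=\Theta_N$, the layers taken with $\nu=\pi$ therefore satisfy
\begin{equation}\label{layer}
\E(v_i,v_i)\ge2^{-i}/\Theta(i).
\end{equation}

\subsection{Hitting times and total variation}
For a nonempty proper subset $A$ of $B$, let $\tau_A(x)$ be the expected time to hit $A$ from $x$. Let $\lambda_A$ be the minimum of $\E(u,u)/\pi(u^2)$ over nonzero $u$ vanishing on $A$. The next result is an analogue of the torsion function estimates of \cite{BC,Vogt}, where Gaussian heat kernel bounds are available. The exponential weights are a standard device from that setting.

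\begin{prop}\label{hit}
For every such $A$, $\ \max_x\tau_A(x)\le C\big(\lambda_A^{-1}+N\lambda_A^{-1/2}\big)$.
\end{prop}

\begin{proof}
Testing with the indicator of a point shows that $\lambda_A\le1$. Take $R=\lambda_A^{-1/2}$ and cut $\tau_A$ into layers with $\nu=\hat\pi$. Since $\max\tau_A=\sum_i\delta_i$, it suffices by \eqref{sum} to prove that
\begin{equation}\label{goal}
\delta_i\le9\min\{\Theta_R(i),R^2\}.
\end{equation}

Put $p=2^{-i}$, $v=v_i$ and $u=(\tau_A-s_i)_+$. Choose $z$ with $\pi_z(v=1)\ge p/2$, and write $w=w_z$ and $\phi=\sqrt w$. On $\{u>0\}$ we have $(I-M)u\le(I-M)\tau_A=1$. Hence
\begin{equation}\label{sub}
\E(u,wu)\le\pi(wu),\qquad\E(u,wv)\le\pi(wv)\le p.
\end{equation}
On every edge, $d\phi(e)^2\le w(e)/R^2$ and $|dw(e)|\le2w(e)/R$.

The function $\phi u$ vanishes on $A$. Therefore
\begin{align*}
R^{-2}\pi(wu^2)\le\E(\phi u,\phi u)&=\E(u,wu)+\sum_{e=\{x,y\}}u(x)u(y)\,d\phi(e)^2Q(e)\\
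&\le\pi(wu)+\tfrac12R^{-2}\pi(wu^2).
\end{align*}
Together with $\pi(wu)^2\le p\,\pi(wu^2)$, this yields
$$\pi(wu)\le2R^2p,\qquad\pi(wu^2)\le4R^4p,\qquad\E(\phi u,\phi u)\le4R^2p.$$
As $\pi(wu^2)\ge\delta_i^2p/2$, we obtain $\delta_i\le3R^2$.

Let $x_e$ be an end of $e$ at which $w$ is largest. From $d(\phi u)=w(e)^{1/2}du+u(x_e)\,d\phi$ we get
$$\E_z(u)\le2\E(\phi u,\phi u)+2R^{-2}\pi(wu^2)\le16R^2p.$$
Similarly $d(wv)=w(e)\,dv+v(x_e)\,dw$, and $du\,dv\ge\delta_i(dv)^2$. By \eqref{sub} and the Cauchy--Schwarz inequality,
$$\delta_i\E_z(v)\le p+\frac2R\sum_ew(e)|du(e)|v(x_e)Q(e)\le p+\frac2R\,\E_z(u)^{1/2}p^{1/2}\le9p.$$
The pair $z,v$ satisfies \eqref{adm}, so $\delta_i\le9\Theta_R(i)$. This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of \eqref{mainTV}]
Aldous \cite{Aldous} proved that, for reversible chains in continuous time and with universal constants,
\begin{equation}\label{aldous}
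\TV\asymp\max_{x,A}\pi(A)\tau_A(x).
\end{equation}
If $u$ vanishes on $A$, then $\operatorname{Var}_\pi(u)\ge\pi(A)\pi(u^2)$. Thus $\lambda_A\ge\pi(A)\lambda$, and Proposition \ref{hit} gives $\pi(A)\tau_A(x)\le C(1/\lambda+N/\sqrt\lambda)$. The lower bound is in \eqref{general}.
\end{proof}

\subsection{The uniform mixing time}
By Jensen's inequality, every nonzero $u\ge0$ satisfies
\begin{equation}\label{ls}
\E(u,u)\ge\alpha\,\pi(u^2)\log\frac1{\pi(u>0)}.
\end{equation}

\begin{proof}[Proof of \eqref{mainU}]
The lower bound is in \eqref{general}. Let $\Lambda(r)$ be the infimum of $\E(u,u)/\operatorname{Var}_\pi(u)$ over nonconstant $u\ge0$ with $\pi(u>0)\le r$. Then $\Lambda\ge\lambda$, and \cite[Theorem 1.1]{GMT} states that
$$T_\infty\le\int_{4\pi_*}^{4e}\frac{2\,dr}{r\Lambda(r)}.$$
Suppose $\pi(u>0)\le2^{-i}$ and cut $u$ into layers with $\nu=\pi$. Only indices $j\ge i$ occur. By \eqref{layer} and $\sum_j\delta_j^2\E(v_j,v_j)\le\E(u,u)$,
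$$\pi(u^2)\le\sum_{j,j'}\delta_j\delta_{j'}2^{-\max\{j,j'\}}\le6\sum_j2^{-j}\delta_j^2\le6\,\E(u,u)\max_{j\ge i}\Theta(j).$$
Consequently,
\begin{equation}\label{gmt}
T_\infty\le\frac C\lambda+C\sum_{i\ge3}\max_{j\ge i}\Theta(j).
\end{equation}
A function $v$ admissible for $\Theta(j)$ has $\pi(v>0)\le e2^{-j}$ and $\pi(v^2)\ge2^{-j}/6$. So \eqref{ls} gives
\begin{equation}\label{jtheta}
j\,\Theta(j)\le C/\alpha,\qquad j\ge3.
\end{equation}

We divide the indices $j\ge3$ into boundedly many classes, and bound the sum in \eqref{gmt} with $j$ restricted to one class. The indices with $\Theta(j)\le2C_*$ form one class. They contribute at most $CN$.

For any other $j$, apply \eqref{near} with $R=N$ and $m=\min\{N,(\Theta(j)/2C_*)^{1/2}\}$. It shows that some point of $X$ is within $r(\Theta(j))$ of $j$, where
$$r(y)=C(1+N/\sqrt y)^{3/2}.$$
Classify $j$ according to that point. Let $I$ be one of these classes and let $j_0$ maximize $\Theta$ on $I$. Since $r$ decreases, each $j\in I$ with $\Theta(j)>y$ satisfies $j\le j_0+2r(y)$. Hence
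\begin{align*}
\sum_{i\ge3}\max_{j\in I,\,j\ge i}\Theta(j)&\le\int_0^{\Theta(j_0)}(j_0+2r(y))\,dy\\
&\le Cj_0\Theta(j_0)+CN^{3/2}\Theta(j_0)^{1/4}\le C(1/\alpha+N^2),
\end{align*}
by \eqref{jtheta}. As $1/\lambda\le1/\alpha$, the proof is complete.
\end{proof}

\subsection{Targets of power type}
Since $2\alpha\le\lambda$, the next lemma completes the proof of Theorem \ref{main}.

\begin{lem}
If the family has power type, then $\lambda\le C/N^2$.
\end{lem}

\begin{proof}
Partition $\Omega\times K$ according to membership in the sets $D$. On each part, apply Proposition \ref{prep}, without the variable $x_0$, to all the $g_j$ defined there. For each $\omega$, some cell has a fiber of volume at least $c$.

This fiber contains a cube of side $c'$. Indeed, in a subanalytic family of subsets of $K$, each line parallel to an axis meets each set in boundedly many intervals and points. Deleting the points $x$ for which the segment $[x,x+\epsilon e_i]$ leaves the set thus costs volume at most $C\epsilon$. The result is a subanalytic family with the extra parameter $\epsilon$. Do this for $i=1,\dots,n$. If $\epsilon$ is a small constant, some point survives, and it is a corner of the required cube.

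The function $x_i-\theta_i$ does not vanish on this cube and has slope $1$ in $x_i$. So $|x_i-\theta_i|\ge c'/4$ on the concentric cube $K'$ of half the side. Also $|x_i-\theta_i|\le C$. Hence all $y_i\asymp1$ on $K'$, and $\sup_{K'}f\le C\inf_{K'}f$.

For large $N$, take two tent functions of width of order $N$ with disjoint supports among the grid points of $K'$. A nonzero combination of them with mean zero has Rayleigh quotient at most $C/N^2$. For bounded $N$, use $\lambda\le2$.
\end{proof}

\subsection{Local equilibrium}

\begin{proof}[Proof of Theorem {\em\ref{local}(b)}]
Apply Lemma \ref{scales} with $m=N$, so that $K(\zeta,N)=K_N$. Put $x$ in $P_l$ if $l$ is the first index maximizing the $\mu_l^{\zeta,N}$-measure of the unit cube centered at $x$. That measure is at least $c\pi(x)$. Let $\mathbf P$ be conditional expectation under $\pi$ with respect to this partition. By \eqref{poinc},
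$$\|v-\mathbf Pv\|_2^2\le CN^2\E(v,v),$$
where norms are taken with respect to $\pi$. If $v\ge0$, then $v-\mathbf Pv$ has mean zero and its positive part is supported in $\{v>0\}$. Therefore
\begin{equation}\label{l1}
\|v-\mathbf Pv\|_1\le CN\big(\pi(v>0)\,\E(v,v)\big)^{1/2}.
\end{equation}

Let $u=\overline H_t(x,\cdot)/\pi$. We must bound $\|u-\mathbf Pu\|_1$. Reversibility and integration in time give $\|(I-M)u\|_1\le2/t$. Cut $u$ into layers with $\nu=\pi$. Then
$$\delta_i\E(v_i,v_i)\le\E(u,v_i)\le2/t.$$
By \eqref{layer}, $2^{-i}\delta_i\le2\Theta(i)/t$. By Markov's inequality, $2^{-i}\delta_i\le2$. The trivial estimate $\|v_i-\mathbf Pv_i\|_1\le2^{1-i}$ and \eqref{l1} now give
$$\delta_i\|v_i-\mathbf Pv_i\|_1\le\min\big\{4\Theta(i)/t,\ CN/\sqrt t\big\}.$$
By \eqref{near}, only boundedly many indices have $\Theta(i)>C_*N^2$. Use the second bound for these, and the first bound with \eqref{sum} for the others. This yields $\|u-\mathbf Pu\|_1\le C(N/\sqrt t+N^2/t)$. The left side is at most $2$, so the last term can be dropped.
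\end{proof}

\section{Some examples}\label{examples}

\subsection{Asymmetric valleys in dimension one}
Fix $a_-,a_+>0$. On $\{-N_-,\dots,N_+\}$, let $\pi(x)=Z(1+|x|)^{a_\pm}$, according to the sign of $x$. After rescaling, these targets form a family of power type, with the length of the interval and the position of the valley as parameters. Condition \eqref{res} holds. Thus $\TV\asymp1/\lambda$ for all $N_\pm$, as expected in \cite[Section 5.1]{SU}. The corresponding expectation for $T_\infty$ fails.

\begin{prop}
If $N_-=N_+=N\ge2$ and $a_-<a_+$, then $T_\infty\asymp(\log N)/\lambda$.
\end{prop}

\begin{proof}
Let $S=\sum_{j=1}^Nj^{-a_-}$. By \cite[Proposition 2.3]{SU}, $1/\lambda\asymp N^{1+a_-}S$. Take $u(x)=\sum_{j=1}^{|x|}j^{-a_-}$ for $x<0$, and $u=0$ elsewhere. Then
$$\E(u,u)\asymp ZS,\qquad\pi(u^2)\asymp ZN^{1+a_-}S^2,\qquad\pi(u>0)\asymp N^{a_--a_+}.$$
By \eqref{ls}, $1/\alpha\ge c(\log N)/\lambda$. Both bounds now follow from \eqref{general}.
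\end{proof}

\subsection{Exponential fall-off}
Let $f(x)=e^{-b(x_1+\dots+x_n)}$ with $1\le b\le N$, and put $r=e^{-b/N}$. The coordinates of the chain are independent birth and death chains with constant rates $r/2n$ upward and $1/2n$ downward. Their spectrum is explicit, and
$$\lambda\asymp(1-\sqrt r)^2+N^{-2}\asymp(b/N)^2.$$
The set $A=\{x_1\le\lceil N/2\rceil\}$ has measure at least $1/2$. When $x_1=N$,
$$\tau_A(x)=2n\sum_{j=\lceil N/2\rceil+1}^N(1+r+\dots+r^{N-j})\asymp N^2/b.$$
By \eqref{aldous} and \eqref{mainTV}, $\TV\asymp N/\sqrt\lambda$. So \eqref{mainTV} is sharp throughout the range from $\lambda\asymp N^{-2}$ to $\lambda\asymp1$.

\subsection{A target which is not tame}
Let $n=1$, let $N$ be large, and put $b=\lceil2\log_2N\rceil$. Take $F=2^{-V}$, where $V$ repeatedly makes $2b$ steps of $+1$ followed by $b$ steps of $-1$. Interpolating $V$ linearly gives \eqref{res} with $\kappa=2$. Since $V$ never drops by more than $b$, the discrete Hardy inequality \cite{Miclo} gives
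$$\frac1\lambda\le4\max_x\ \pi(\{x,\dots,N\})\sum_{y<x}\frac1{Q(\{y,y+1\})}\le C2^b\le CN^2.$$
On the other hand $\pi(1)\ge c$, and each complete period contributes at least $c2^b$ to
$$\tau_{\{1\}}(N)=\sum_{y<N}\frac{\pi(\{y+1,\dots,N\})}{Q(\{y,y+1\})}.$$
By \eqref{aldous}, $\TV\ge cN^3/\log N$, whereas $1/\lambda+N/\sqrt\lambda\le CN^2$.

\section{Concluding remarks}

\subsection{Cutoff}
Cutoff in total variation requires $\lambda\TV\to\infty$; see \cite[Chapter 18]{LP}. For resolved targets in a tame family, Theorem \ref{main} gives $\lambda\TV\le C(1+N\sqrt\lambda)$. Cutoff is therefore possible only if $N^2\lambda\to\infty$, and it never occurs for power type. This includes the valleys $(1+A\,\mathrm{dist}(x,L))^a$ with $A\le CN$, in every fixed dimension, along algebraic sets $L$ of bounded degree with arbitrary singularities.

\subsection{Other nearest-neighbor chains}
The proofs use the Metropolis rule only through $Q(e)\asymp\pi(x)$, and the target only through $\pi\asymp ZF$. Both theorems thus hold for every reversible nearest-neighbor kernel with these two properties. In particular, for power type the orders of $\TV$ and $T_\infty$ do not change when the target is multiplied by an arbitrary function bounded above and below. For general reversible chains, mixing times are sensitive to bounded changes of the weights \cite{DP}.

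\subsection{What remains open}
Our constants are not explicit, and we have no control of their growth with the dimension or the degree. When $N^2\lambda$ is large, \eqref{mainTV} gives the worst case but does not determine the order of $\TV$ for each target. Theorem \ref{local}(b) is proved only for the averaged kernel $\overline H_t$, and it would be good to have it for $H_t$ itself.

\end{document}
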